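# Adversarial Regression with Multiple Learners: A Short Proof of Equilibrium Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

When several regression models face the same test-time attack, the choice of each model affects the losses of all the others. Tong, Yu, Alfeld and Vorobeychik (2018) approximated this interaction by a game with quartic costs. They proved that this game has exactly one Nash equilibrium, which is symmetric and solves a convex program. Their proof combines an existence theorem for symmetric games with Rosen's uniqueness criterion. We give a short proof of the whole result that uses only the first-order condition for minimizing a convex function. The main observation is that, at any equilibrium, all learners minimize the same strictly convex function.

## 1. Introduction

An attacker who manipulates the inputs of a learned model often reuses the manipulation against many victims. The victims then play a game with one another, since each model influences the attack that all of them receive. For this game to guide the choice of a model, its equilibrium should exist, be unique, and be easy to find.

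Tong et al. (2018) formalized this setting for linear regression, with $n$ learners in dimension $d$, and established all three properties for an approximate game. Their main result is the uniqueness theorem (Theorem 4 of the arXiv version), together with existence (Theorem 3) and a convex program for the equilibrium (Theorem 5). They obtain existence from the fixed-point argument of Cheng et al. (2004). For uniqueness, they compute an $nd\times nd$ matrix of second derivatives, split it into four block matrices, prove each positive definite or semidefinite, and apply two theorems of Rosen (1965).

Our first contribution is one elementary argument for all three statements (Theorem 2 below). It rests on the fact that $\frac12\|t\|^4$ and $(u^\top t)^2$ have the same gradient at $t=u$. Trading the first expression for the second gives all learners a common objective, so they must agree. Trading the second for the first produces the convex program. The proof needs no fixed-point theorem, uniqueness criterion or second derivative. Our second contribution, on which the first does not depend, is to repair the proof of the original upper bound and the statement of the original robustness theorem.

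**Related Work** The closest work is Tong et al. (2018), and we know of no other proof of their theorem. The model and the convex objective $f$ are theirs. So is the observation that $\nabla f$ agrees with each learner's gradient at symmetric profiles. They use it after establishing existence and uniqueness, whereas we use it to prove them.

Uniqueness in adversarial learning games is commonly derived from a monotonicity condition on the joint action space (Brückner et al., 2012; Guo et al., 2021). A convex potential (Neyman, 1997) offers another route. The present game has an exact potential, but its Hessian is a multiple of the same $nd\times nd$ matrix, and its joint convexity would still have to be proved. We need convexity in only one $d$-dimensional variable, where it is evident term by term.

Our argument also draws on familiar ideas from economics and routing. Holding an aggregate of all actions fixed in the first-order conditions is the backward-reply, or replacement-function, method (Selten, 1970; Cornes & Hartley, 2005). The self-generating programs of Martimort & Stole (2012) are related. Treating asymmetric and symmetric equilibria separately appears in Orda et al. (1993), Hefti (2017) and Zhang & Ghanem (2020), and Cominetti et al. (2009) describe equilibria of symmetric routing games by a convex program. What we add is the common objective in Eq. (5), which makes this strategy immediate for the multi-learner game.

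## 2. Model

We recall the model of Tong et al. (2018). Vector norms are Euclidean.

### 2.1. Modeling the Players

The learners $\mathcal N=\{1,\dots,n\}$ share a data matrix $X\in\mathbb R^{m\times d}$ and labels $y\in\mathbb R^m$. We write
$$L(t)=\|Xt-y\|^2$$
for the loss of a model $t\in\mathbb R^d$ on clean data. Learner $i$ picks a model $\theta_i\in\Theta\subseteq\mathbb R^d$. The attacker has a target $z\in\mathbb R^m$ and replaces $X$ by a matrix $X'\in\mathbb R^{m\times d}$. Given an attack probability $\beta\in[0,1]$ and a modification price $\lambda>0$, the costs are
$$c_i=\beta\|X'\theta_i-y\|^2+(1-\beta)L(\theta_i),\qquad c_a=\sum_{j=1}^n\|X'\theta_j-z\|^2+\lambda\|X'-X\|_F^2 .$$

### 2.2. The Multi-Learner Stackelberg Game

The learners move simultaneously, and the attacker then responds to the profile $\theta=(\theta_1,\dots,\theta_n)$. We keep the original assumptions:

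1. All players know the parameters of the game.
2. The set $\Theta$ is nonempty, compact and convex.
3. The matrix $X$ has full column rank, so $L$ is strictly convex.

Put $A=\lambda I+\sum_j\theta_j\theta_j^\top$ and $B=\lambda X+z\sum_j\theta_j^\top$. The cost $c_a$ is convex in $X'$ with gradient $2(X'A-B)$, and $A$ is positive definite. The attacker's unique best response is therefore $X^*=BA^{-1}$. Substituting it into $c_i$ gives a game among the learners, with costs $c_i(\theta_i,\theta_{-i})$, where $\theta_{-i}$ lists the other learners' models.

**Definition 1 (Nash Equilibrium).** A profile $\theta\in\Theta^n$ is a *Nash equilibrium* of a game among the learners if each $\theta_i$ minimizes learner $i$'s cost over $\Theta$ with $\theta_{-i}$ held fixed. A profile is *symmetric* if $\theta_1=\dots=\theta_n$.

## 3. Theoretical Analysis

We first introduce the approximate game and then determine its equilibria.

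### 3.1. Approximation of $\langle\mathcal N,\Theta,(c_i)\rangle$

The approximate game $\langle\mathcal N,\Theta,(\widetilde c_i)\rangle$ of Tong et al. has costs
$$\widetilde c_i(\theta_i,\theta_{-i})=L(\theta_i)+\kappa\sum_{j=1}^n(\theta_j^\top\theta_i)^2,\qquad \kappa=\frac{\beta}{\lambda^2}\|z-y\|^2\ge0. \tag{1}$$
Relabeling the learners only relabels these costs, so the game is symmetric. Their Theorem 2 relates it to the exact game as follows.

**Theorem 1 (Upper Bound).** *There is a constant $0<\epsilon<\infty$ such that $c_i\le\widetilde c_i+\epsilon$ on $\Theta^n$ for every $i$.*

*Proof.* Since $A$ is always invertible, $X^*$ is continuous in $\theta$. Each $c_i-\widetilde c_i$ is thus continuous on the compact set $\Theta^n$, and hence bounded. ∎

Like the original statement, this says nothing about the size of $\epsilon$. The original proof passes through Lemma 3 of that paper, which omits a cross term. For $n=m=d=1$, $X=\theta_1=1$, $y=0$ and $z=\lambda=4$, that lemma asserts $64/25\le2$. Nothing below uses either bound.

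### 3.2. Existence and Uniqueness of Nash Equilibrium

Our only tool is the standard first-order optimality condition, in the following form.

**Lemma 1.** *Let $h,k:\mathbb R^d\to\mathbb R$ be convex and differentiable at $u\in\Theta$, with $\nabla h(u)=\nabla k(u)$. Then $u$ minimizes $h$ over $\Theta$ if and only if it minimizes $k$ over $\Theta$.*

*Proof.* Suppose $u$ minimizes $h$, and let $t\in\Theta$. Differentiating along the segment from $u$ to $t$ gives $\nabla h(u)^\top(t-u)\ge0$. By convexity, $k(t)\ge k(u)+\nabla k(u)^\top(t-u)\ge k(u)$. For the converse, exchange $h$ and $k$. ∎

We can now prove Theorems 3, 4 and 5 of Tong et al. together.

**Theorem 2 (Existence and Uniqueness of Nash Equilibrium).** *The game $\langle\mathcal N,\Theta,(\widetilde c_i)\rangle$ has exactly one Nash equilibrium. It is the symmetric profile $(u^*,\dots,u^*)$, where $u^*$ is the unique minimizer over $\Theta$ of the convex function*
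$$f(t)=L(t)+\frac{\kappa(n+1)}{2}\|t\|^4. \tag{2}$$

*Proof.* For $u\in\mathbb R^d$, let $q_u(t)=\frac12\|t\|^4-(u^\top t)^2$. Its gradient is $2\|t\|^2t-2(u^\top t)u$, so
$$\nabla q_u(u)=0. \tag{3}$$
Fix a profile $\theta\in\Theta^n$. The cost to learner $i$ of playing $t$ against $\theta_{-i}$ is
$$h_i(t)=L(t)+\kappa\|t\|^4+\kappa\sum_{j\ne i}(\theta_j^\top t)^2. \tag{4}$$
Define also the following function, which does not depend on $i$:
$$g(t)=L(t)+\frac\kappa2\|t\|^4+\kappa\sum_{j=1}^n(\theta_j^\top t)^2. \tag{5}$$
Each of $f$, $g$ and $h_i$ is $L$ plus convex terms. Each is therefore strictly convex and has exactly one minimizer on the compact convex set $\Theta$.

*Every equilibrium is symmetric.* We have $h_i-g=\kappa q_{\theta_i}$. If $\theta$ is an equilibrium, then each $\theta_i$ minimizes $h_i$, so by Eq. (3) and Lemma 1 it minimizes $g$. As $g$ has only one minimizer, $\theta_1=\dots=\theta_n$.

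*Exactly one symmetric profile is an equilibrium.* If $\theta=(u,\dots,u)$, then $f-h_i=(n-1)\kappa q_u$ for every $i$. By Eq. (3) and Lemma 1, $u$ minimizes $h_i$ if and only if it minimizes $f$. Hence $(u,\dots,u)$ is an equilibrium if and only if $u=u^*$. ∎

The same proof works under weaker hypotheses. It suffices that $\Theta$ be nonempty, closed and convex, and that either $X$ have full column rank or $\kappa>0$. In that case at least one of $L(t)$ and $\kappa\|t\|^4$ is strictly convex and tends to infinity with $\|t\|$. All terms are convex and nonnegative, so $f$, $g$ and $h_i$ still have unique minimizers on $\Theta$.

## 4. Computing the Equilibrium

By Theorem 2, each learner finds the equilibrium on its own by minimizing $f$, a convex problem in $d$ variables.

When the constraint is inactive, a standard reduction leaves a single scalar unknown. Let $u(\mu)=(X^\top X+\mu I)^{-1}X^\top y$ be the ridge estimator with penalty $\mu\ge0$. Then $\nabla f(u(\mu))=0$ whenever
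$$\mu=\kappa(n+1)\|u(\mu)\|^2 .$$
Diagonalizing $X^\top X$ shows that the right side is continuous and nonincreasing in $\mu$. The equation thus has exactly one root, which bisection finds in $[0,\kappa(n+1)\|u(0)\|^2]$. If the corresponding $u(\mu)$ lies in $\Theta$, it equals $u^*$.

## 5. Robustness Analysis

Tong et al. also connect $u^*$ to robust regression. For $a\ge0$, consider
$$\min_{t\in\Theta}\ \max_{\Delta\in\mathcal U_a(t)}\|y-(X+\Delta)t\|^2, \tag{6}$$
where
$$\mathcal U_a(t)=\{\Delta\in\mathbb R^{m\times d}:\ |(\Delta^\top\Delta)_{kl}|\le a|t_kt_l|\ \text{ for all }k,l\}.$$
Their Theorem 6 states that $u^*$ solves Eq. (6) when $a$ equals $c=\kappa(n+1)/2$. This claim is separate from the equilibrium theorem, and it fails as stated, again because of an omitted cross term.

Take $m=d=1$, $X=1$, $y=9$, $z=10$, $\beta=\lambda=1$, $n=7$ and $\Theta=[-2,2]$. Then $c=4$ and $f(t)=(t-9)^2+4t^4$, so $u^*=1$. The inner maximum in Eq. (6) is $(9-t+2t^2)^2$, which equals $100$ at $t=1$ but $81$ at $t=0$. Fixing the uncertainty set at $\mathcal U_c(u^*)$ gives the same two values.

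The connection does hold with a different radius. We evaluate the inner maximum as in El Ghaoui & Lebret (1997) and Xu et al. (2009), and then apply Lemma 1 once more.

**Theorem 3 (Robustness).** *Suppose $\rho=\|y-Xu^*\|>0$, and let $\gamma=c\|u^*\|^2/\rho$. Then $u^*$ solves Eq. (6) with $a=\gamma^2$.*

*Proof.* For $\Delta\in\mathcal U_{\gamma^2}(t)$ we have $\|\Delta t\|^2\le\gamma^2\sum_{k,l}t_k^2t_l^2=\gamma^2\|t\|^4$. Hence
$$\|y-(X+\Delta)t\|\le R(t):=\|y-Xt\|+\gamma\|t\|^2 .$$
Equality holds for $\Delta=-\gamma vt^\top\in\mathcal U_{\gamma^2}(t)$, where $v$ is a unit vector with $y-Xt=\|y-Xt\|\,v$. So Eq. (6) amounts to minimizing the convex function $R$. Since $\rho>0$, this function is differentiable at $u^*$, and
$$2\rho\,\nabla R(u^*)=\nabla L(u^*)+4c\|u^*\|^2u^*=\nabla f(u^*).$$
Lemma 1, applied to $f$ and $2\rho R$, completes the proof. ∎

## 6. Conclusion

At any equilibrium of the approximate multi-learner game, all learners minimize one strictly convex function, and so they choose the same model. A common model is an equilibrium exactly when it minimizes $f$. Both facts follow from the gradient identity in Eq. (3), and together they give existence, uniqueness, symmetry and the convex program.
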